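\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CR}{\mathrm{CR}}

\begin{document}

\title{Scheduling with Testing: The Effect of Weights on the Optimal Deterministic Competitive Ratio under Proportional Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scheduling with testing, a job is either executed for the duration of a known upper bound or is first tested, which reveals a possibly shorter processing time. Buld and Schulz gave a deterministic $2.3166$-competitive algorithm for the total weighted completion time on a single machine and asked whether weights make the problem harder. We study this question for deterministic algorithms on instances with unit testing times and a common upper bound $u$.

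In the worst case over $u$, weights cost nothing. The optimal competitive ratio for arbitrary weights is exactly $\rho=(1+\sqrt{3+2\sqrt5})/2\approx1.8668$, as it is for unit weights. For fixed $u$, however, there can be a gap. For every $u\in[3.15,3.618]$, two weights that are arbitrarily close to each other already force a strictly larger ratio than unit weights do.

Our upper bound extends to job-dependent testing times if the ratios of upper bound to testing time are all equal or all at least $2.35$. It then holds up to an additive term, the cost of delaying every job by one longest test. This term is not needed if the testing times or the weights are uniform.
\end{abstract}

\noindent{\small\textbf{Keywords:} Scheduling with Testing $\cdot$ Explorable Uncertainty $\cdot$ Competitive Analysis $\cdot$ Total Weighted Completion Time $\cdot$ Lower Bounds}

\section{Introduction}
In optimization under \emph{explorable uncertainty}, missing data can be obtained at a price. In \emph{scheduling with testing}, the price is machine time: a diagnosis may shorten a repair and a code optimizer may shorten a computation, but all other jobs wait in the meantime. Applications are discussed in \cite{AE21,DEMM20,LMS19}. Jobs in such applications are rarely equally urgent, so a scheduler whose test reveals an important job to be long faces a choice. It can finish that job, or it can keep testing less important jobs in the hope that they are short. We investigate how much this choice adds to the difficulty of the problem.

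\subsection{Problem Description}
There are $n$ jobs and one machine. Job $j$ has a known weight $w_j>0$, testing time $t_j>0$, and upper bound $u_j>0$. It can be executed untested in time $u_j$. Alternatively, a test of length $t_j$ reveals a value $p_j\in[0,u_j]$, after which the job can be executed in time $p_j$, immediately or later. Tests and executions are not interrupted. The objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.

An offline optimum gives job $j$ the length $p_j^*=\min\{t_j+p_j,u_j\}$ and applies Smith's rule \cite{Smith56}. Its cost is
\begin{equation}\label{eq:opt}
OPT=\sum_j w_jp_j^*+\sum_{i<j}\min\{w_jp_i^*,\,w_ip_j^*\}.
\end{equation}
The competitive ratio of an algorithm with cost $ALG$ is the supremum of $ALG/OPT$ over the instances under consideration. All algorithms in this paper are deterministic.

Write $r_j=u_j/t_j$. We call an instance
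\begin{itemize}
\item \emph{uniform} if $t_j=1$ and $u_j=u$ for all $j$,
\item \emph{proportional} if all $r_j$ are equal, and
\item \emph{agreeable} if $t_i<t_j$ implies $w_i/t_i\ge w_j/t_j$.
\end{itemize}
Every instance with equal testing times is agreeable, as is every instance with equal weights. Let $\CR_1(u)$ and $\CR_w(u)$ be the infima of the achievable competitive ratios on uniform instances with upper bound $u$, for unit and for arbitrary weights, respectively. Throughout,
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \rho=\frac{1+\sqrt{3+2\sqrt5}}{2}=1.86676\ldots,\qquad z=\rho-1,\qquad x^+=\max\{x,0\}.
\]
Note that $z^2+z=\varphi$.

\subsection{Related Work}
D\"urr, Erlebach, Megow, and Mei{\ss}ner \cite{DEMM20} introduced the model with unit weights and unit testing times. They proved a lower bound of $1.8546$ and an upper bound of $2$. For uniform instances they obtained $1.9338$, and the constant $\rho$ first appears in their upper bound for uniform instances with $p_j\in\{0,u\}$. Rozho\v{n} \cite{Roz26} recently determined the optimal asymptotic ratio on unweighted uniform instances for every $u$. Its maximum is $1.86\ldots$.

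Job-dependent testing times were introduced by Albers and Eckl \cite{AE21}, and Liu et al.\ \cite{LLWZ23} reached the ratio $2.3166$ for them. If tests are obligatory, smaller ratios are possible \cite{Buld26,DEL24,Roz26}. The analyses in these three papers amortize over many pairs of jobs, as ours does.

Weights were first considered by Zhang \cite{Zhang23}, on uniform instances. Buld and Schulz \cite{BS26} showed that the algorithms of \cite{Zhang23} have unbounded ratios, and they extended the guarantee $2.3166$ to arbitrary weighted instances. Their algorithm has ratio at least $\sqrt5$ already on uniform instances. They point out that no separation between the weighted and the unweighted problem is known and ask whether one exists. Table~\ref{tab:bounds} summarizes the bounds.

\begin{table}[htb]
\centering\small
\caption{Deterministic bounds on a single machine. The lower bound in every row is inherited from unweighted uniform instances \cite{Roz26}; see also Lemma~\ref{lem:unweighted}.}
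\label{tab:bounds}
\vspace{1ex}
\begin{tabular}{c|c|c|l}
Instances & Weights & Lower bound & Upper bound\\ \hline
General & Unit or arbitrary & $1.86\ldots$ & $2.3166$ \cite{BS26,LLWZ23}\\
Uniform & Unit & $1.86\ldots$ & $1.86\ldots$, asymptotically \cite{Roz26}\\ \hline
Uniform & Arbitrary & $\rho$ & $\rho$ (this work)\\
Proportional & Unit & $\rho$ & $\rho$ (this work)\\
Proportional & Arbitrary & $\rho$ & $\rho$, with an additive term (this work)
\end{tabular}
\end{table}

\noindent Our contributions are the following.
\begin{itemize}
\item[] \emph{An optimal algorithm.} We give a $\rho$-competitive algorithm for agreeable proportional instances (Theorem~\ref{thm:main}). It follows that $\max_u\CR_w(u)=\max_u\CR_1(u)=\rho$ (Corollary~\ref{cor:nogap}).
\item[] \emph{A separation.} We prove $\CR_w(u)>\CR_1(u)$ for all $u\in[3.15,\varphi+2]$ (Theorem~\ref{thm:gap}). For example, $\CR_1(\varphi+2)=\varphi<1.6181$, whereas $\CR_w(\varphi+2)>1.6297$.
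\end{itemize}
These results do not determine the optimal ratio for unrestricted instances, with or without weights.

Several ingredients come from earlier work. Accounting by pairs of jobs is standard, and we use the weighted form of \cite{BS26}. The idea of executing early long jobs at once while postponing later ones is due to \cite{DEMM20} and is also used in \cite{Roz26}. The adversary that makes early tests unsuccessful is from \cite{DEMM20} as well. The main new ingredient is a budget on the \emph{weight} of the postponed jobs, with which a single schedule imitates a mixture of unweighted schedules.

\subsection{Paper Outline}
Section~\ref{sec:algo} presents the algorithm and states its guarantee. Section~\ref{sec:analysis} proves the guarantee by reducing it to one inequality for each prefix of the job list. Section~\ref{sec:gap} compares the weighted and the unweighted problem and contains the separation. Appendix~\ref{app:unweighted} gives short proofs of the two facts about unweighted instances that we use.

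\section{A Weight Budget for Waiting Jobs}\label{sec:algo}
In Subsection~\ref{sub:prelim}, we fix the parameters of the algorithm. In Subsection~\ref{sub:algo}, we describe it and state the main theorem.

\subsection{Preliminaries: Job Order and Parameters}\label{sub:prelim}
Put $v_j=w_j/t_j$. Number the jobs so that $v_1\ge\dots\ge v_n$, breaking ties by non-decreasing testing time, and set $v_{n+1}=0$. On an agreeable instance, this gives $t_1\le\dots\le t_n$.

Suppose that all $r_j$ equal some $r\le\rho$. We then execute all jobs untested in this order. The order is optimal for lengths proportional to $t_j$, and $p_j^*\ge\min\{1,r\}\,t_j$. Hence
\begin{equation}\label{eq:raw}
ALG\le\max\{1,r\}\cdot OPT.
\end{equation}
We are left with two cases.
\begin{description}
\item[Case I.] All $r_j$ equal some $r\in(\rho,2.35)$. We put $R=r$.
\item[Case II.] All $r_j$ are at least $2.35$, but they need not be equal. We put $R=2.35$.
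\end{description}
Define the constants
\begin{gather*}
\kappa=zR-1,\qquad \eta=0.82\,\kappa,\qquad M=R-z,\qquad D=2\sqrt{\rho R}-\rho-1,\\
B=M-D=1-z+(\sqrt R-\sqrt\rho)^2,\qquad \gamma=z-\tfrac12\big((D-1)^+\big)^2,\qquad N=\gamma+D^2,\\
\tau=\frac{M+N-D(\kappa+M)}{\kappa+2M+N}\ \text{ in Case I},\qquad \tau=0\ \text{ in Case II}.
\end{gather*}
The next lemma collects the numerical facts that we need. Part (c) holds with equality at $R=\rho$, and it is the condition that determines $\rho$.

\begin{lemma}\label{lem:const}
For $\rho\le R\le2.35$, the following hold.
\begin{enumerate}
\item[(a)] $0.618\le\kappa\le1.037$, \ $0.866\le D\le1.323$, \ $0.133\le B\le0.162$, \ and $0.814\le\gamma\le0.867$.
\item[(b)] $(R-1)^2\le\rho$ and $(\sqrt R-\sqrt\eta)^2\le z/2$.
\item[(c)] $M^2\le\kappa N$.
\item[(d)] $\tau\ge0$ and $0.64\,\kappa(M+N)\le D(\kappa+M)$.
\item[(e)] If $R=2.35$, then $\kappa>1$ and $B^2\le(\kappa-1)\gamma$.
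\end{enumerate}
\end{lemma}
\begin{proof}
(a) The four quantities are monotone in $R$, so it suffices to evaluate them at the endpoints.

(b) We have $1.35^2<\rho$. The function $R+\eta-2\sqrt{R\eta}$ is convex in $R$, because $\eta$ is affine in $R$. Its values at the endpoints are below $0.429$ and $0.374$, while $z/2>0.433$.

(c) Let $\xi=R-\rho\le0.484$. Then $M=1+\xi$ and $\kappa=1/\varphi+z\xi\ge(1+\xi)/\varphi$. Moreover,
\[
D-z=\xi-(\sqrt R-\sqrt\rho)^2\ge\xi-\frac{\xi^2}{4\rho}\ge0.935\,\xi.
\]
As a function of $D\ge z$, the quantity $N$ has derivative at least $2z$ and equals $\varphi$ at $D=z$. Thus $N\ge\varphi+1.62\,\xi\ge\varphi(1+\xi)$, and $\kappa N\ge(1+\xi)^2$.

(d) In Case I, the numerator of $\tau$ equals $B+\gamma-D(\kappa+B-1)$, which is positive by (a). Also by (a), $M+N\le1.029+D+D^2\le3.11\,D$. Since $\kappa\le M$, we obtain $0.64\,\kappa(M+N)\le0.32\cdot3.11\cdot D(\kappa+M)\le D(\kappa+M)$.

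(e) Here $\kappa\ge1.036$, and $0.162^2<0.036\cdot0.814$.
\end{proof}

\subsection{The \textsc{Budgeted Deferral} Algorithm}\label{sub:algo}
In Cases I and II, the algorithm tests all jobs in the order $1,\dots,n$. Job $j$ is \emph{short} if $p_j\le(R-1)t_j$ and \emph{long} otherwise. Define
\[
\lambda_j=\min\Big\{1,\frac{p_j}{(R-1)t_j}\Big\},\qquad
q_j=\begin{cases}1+p_j/t_j&\text{if $j$ is short},\\ \max\{p_j/t_j,\,R\}&\text{if $j$ is long}.\end{cases}
\]
Since $u_j\ge Rt_j$, we have $p_j^*\ge q_jt_j$. Further, $q_j\ge(1-\lambda_j)+\lambda_jR$, with equality for short jobs. A short job is executed directly after its test. A long job is \emph{waiting} from its test until its execution.

For intuition, suppose that only the jobs $1,\dots,k$ exist and that they have unit weights and testing times. In the spirit of \cite{DEMM20}, we would execute about the first $\tau k$ long jobs at once and let the others wait until the end. A general weight vector is a non-negative combination of such prefixes, with coefficients $v_k-v_{k+1}$. Different prefixes disagree on which jobs should wait, and we average their recommendations.

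Formally, let $T_k=\sum_{j\le k}t_j$ and $\Lambda_k=\sum_{j\le k}\lambda_jt_j$. For a long job $i$ and indices $k\ge i$ and $j>i$, put
\begin{equation}\label{eq:theta}
\theta_i^k=\min\Big\{1,\frac{(\Lambda_i-\tau T_k)^+}{t_i}\Big\},\qquad
\theta_{ij}=\frac1{v_j}\sum_{k=j}^n(v_k-v_{k+1})\,\theta_i^k .
\end{equation}
The value $\theta_i^k$ is non-increasing in $k$. Therefore its average $\theta_{ij}\in[0,1]$ is non-increasing in $j$. In Case I, every long job has $q_i=R$. In Case II, all $\theta_i^k$ and $\theta_{ij}$ equal $1$.

For $i<j$, write $s_{ij}=v_i/v_j\ge1$. A long job $i<j$, whether waiting or completed, is
\[
\text{\emph{ripe} in step $j$ if } q_i\le R\,s_{ij},\qquad
\text{\emph{overdue} in step $j$ if } q_i\le\max\{1,R-1\}\,s_{ij}.
\]
Overdue jobs are ripe, and both properties persist in later steps. A ripe job has the \emph{allowance}
\[
A_{ij}=\theta_{ij}\big(1+z(q_i-R)\big).
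\]
Let $m_j$ be the largest testing time of a long job $i<j$, with $m_j=0$ if there is none. The \emph{budget constraint} of step $j$ is
\begin{equation}\label{eq:budget}
\sum_{i\text{ ripe and waiting}}t_is_{ij}\ \le\ \eta\,m_j+\sum_{i\text{ ripe}}t_iA_{ij}.
\end{equation}
Its left-hand side is the weight of the ripe waiting jobs, divided by $v_j$. Completed jobs keep contributing to the right-hand side. All quantities in \eqref{eq:budget} are known before job $j$ is tested, and Algorithm~\ref{alg} can be implemented with $O(n^2)$ arithmetic operations.

\begin{algorithm}[htb]
\caption{\textsc{Budgeted Deferral}}\label{alg}
\KwIn{Jobs numbered as in Subsection~\ref{sub:prelim}, with all $r_j$ equal or all $r_j\ge2.35$.}
\KwOut{A schedule on a single machine.}
\BlankLine
\If{all $r_j$ equal some $r\le\rho$}{Execute the jobs $1,\dots,n$ untested and stop\;}
\For{$j=1,\dots,n$}{
\While{a waiting job is overdue in step $j$, or \eqref{eq:budget} is violated}{
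Execute a waiting job $i$ with smallest $q_i/v_i$\;}
Test job $j$, and execute it if it is short\;}
Execute the waiting jobs in non-decreasing order of $q_i/v_i$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider an instance in which the ratios $u_j/t_j$ are all equal or all at least $2.35$. If the instance is agreeable, then \textsc{Budgeted Deferral} satisfies
\[
ALG\le\rho\cdot OPT.
\]
Without agreeability, it satisfies $ALG\le\rho\cdot OPT+(\max_jt_j)\sum_jw_j$.
\end{theorem}

We prove Theorem~\ref{thm:main} in the next section, using the following property of the schedule.

\begin{lemma}\label{lem:order}
A long job that is executed in step $j$ is ripe in that step. Over the whole schedule, the long jobs are executed in non-decreasing order of $q_i/v_i$.
\end{lemma}
\begin{proof}
The while loop runs only if some ripe job is waiting. Ripeness means $q_i/v_i\le R/v_j$, so the selected job is ripe. Its ratio is smallest among the waiting jobs. A job $h\ge j$ that later turns out to be long has $q_h/v_h\ge R/v_j$.
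\end{proof}

\section{From Weighted Instances to Prefixes}\label{sec:analysis}
Throughout this section, we are in Case I or II. Subsection~\ref{sub:pairs} shows that the schedule performs as well as the average of the prefix recommendations, up to a rounding error. Subsection~\ref{sub:prefix} bounds the cost of each prefix and absorbs this error.

\subsection{Pairwise Contributions}\label{sub:pairs}
Keep the order of all tasks, but lengthen the execution of each long job $j$ to $q_jt_j$. This does not decrease the cost. In the lengthened schedule, let $c(i,j)$ be the time spent on job $i$ up to the completion of job $j$. Define
\[
\Delta_{jj}=\frac{c(j,j)}{t_j}-\rho q_j,\qquad
\Delta_{ij}=\frac{c(i,j)}{t_i}+s_{ij}\frac{c(j,i)}{t_j}-\rho\min\{q_i,s_{ij}q_j\}\quad(i<j).
\]
From \eqref{eq:opt} and $p_j^*\ge q_jt_j$, we get
\begin{equation}\label{eq:excess}
ALG-\rho\cdot OPT\le\sum_{j=1}^nv_jt_j\sum_{i\le j}t_i\Delta_{ij}.
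\end{equation}
We first reduce all outcomes of job $j$ to two extreme ones.

\begin{lemma}\label{lem:pairs}
For $i<j$, we have $\Delta_{ij}\le\lambda_jx_{ij}+(1-\lambda_j)y_{ij}$, with $x_{ij}$ and $y_{ij}$ as in Table~\ref{tab:pairs}.
\end{lemma}

\begin{table}[htb]
\centering\small
\caption{Bounds for a pair $i<j$, where $s=s_{ij}$.}\label{tab:pairs}
\vspace{1ex}
\begin{tabular}{l|c|c}
Status of $i$ during the test of $j$ & $x_{ij}$ & $y_{ij}$\\ \hline
Short & $-zq_i$ & $q_i-\rho$\\
Long and completed & $1-zq_i$ & $1+q_i-\rho\min\{q_i,s\}$\\
Waiting and ripe & $1+s-zq_i$ & $1-zs$\\
Waiting and not ripe & $1-\kappa s$ & $1-zs$
\end{tabular}
\end{table}

\begin{proof}
In the first two rows, $c(j,i)=0$, and $c(i,j)/t_i$ equals $q_i$ and $1+q_i$, respectively. In both rows $q_i\le sR$, where we use Lemma~\ref{lem:order} for the second. By concavity,
\[
\min\{q_i,sq_j\}\ge\lambda_jq_i+(1-\lambda_j)\min\{q_i,s\}.
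\]
Together with $\min\{q_i,s\}\ge1$, this gives both rows.

Now let $i$ be waiting. If $j$ is long, then both tests precede both executions, and Lemma~\ref{lem:order} gives $\Delta_{ij}=1+s-z\min\{q_i,sq_j\}$. As $q_j\ge R$, this is at most $x_{ij}$ in both remaining rows.

If $j$ is short, then $\Delta_{ij}=1+sq_j-\rho\min\{q_i,sq_j\}$. This is convex in $q_j\in[1,R]$, so we check the endpoints. Job $i$ is not overdue, and hence $s\le q_i$ and $(R-1)s\le q_i$. The value at $q_j=1$ is therefore $1-zs$. The value at $q_j=R$ is $1+sR-\rho q_i\le1+s-zq_i$ if $i$ is ripe, and $1-zRs\le1-\kappa s$ otherwise.
\end{proof}

We compare these bounds with targets in which the ratios $s_{ij}$ do not appear:
\begin{align*}
X_i(\theta)&=\theta-\kappa,& Y_i(\theta)&=M-\theta D&&\text{if $i$ is long},\\
X_i(\theta)&=-zq_i,& Y_i(\theta)&=q_i-\rho&&\text{if $i$ is short}.
\end{align*}
For short jobs, the argument is irrelevant. We abbreviate $X_{ij}=X_i(\theta_{ij})$ and $Y_{ij}=Y_i(\theta_{ij})$. A single pair may exceed its target, but the budget controls the sum over $i$.

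\begin{lemma}\label{lem:long}
For every $j$, we have $\sum_{i<j}t_i(x_{ij}-X_{ij})\le\eta\,m_j$.
\end{lemma}
\begin{proof}
Short jobs contribute zero. A long job that is not ripe exists only in Case II, where $x_{ij}\le1-\kappa=X_{ij}$. A ripe job has $q_i=R$ or $\theta_{ij}=1$, and in both cases $X_{ij}=1-zq_i+A_{ij}$. Thus $x_{ij}-X_{ij}$ equals $s_{ij}-A_{ij}$ if it is waiting and $-A_{ij}$ if it is completed. The claim follows because \eqref{eq:budget} holds when $j$ is tested.
\end{proof}

For the other extreme outcome, we must show that the algorithm has not executed too many long jobs.

\begin{lemma}\label{lem:short}
For every $j$, we have $\sum_{i<j}t_i(y_{ij}-Y_{ij})\le\frac z2\,m_j$.
\end{lemma}
\begin{proof}
We start with an inequality between real numbers. Let $q\ge R$, $s\in[q/R,q]$, and $\theta\in[0,1]$, where $q=R$ or $\theta=1$. With $A=\theta(1+z(q-R))$, we claim that
\begin{equation}\label{eq:key}
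1-zs+\Big(\frac qs-1\Big)(s-A)\le M-\theta D.
\end{equation}
Let $\theta=1$, and write $q=gR$ and $s=g\sigma$ with $g\ge1$ and $\sigma\in[1,R]$. Since $zR\ge1$, we have $A\ge g$. The left-hand side is therefore at most
\[
1+g\Big(R+1-\frac R\sigma-\rho\sigma\Big)\le1+g\big(R+1-2\sqrt{\rho R}\big)=1+g(B-1)\le B=M-D.
\]
For $q=R$ and $\theta=0$, the left-hand side is $1+R-\rho s\le M$. Both sides are affine in $\theta$, so \eqref{eq:key} follows.

\emph{Terms that are not positive.} Short jobs contribute zero to the sum. For a long job, $Y_{ij}\ge B\ge1-z$. Hence $y_{ij}\le Y_{ij}$ if $i$ is waiting. The same holds if $i$ is completed and overdue. Indeed, if $s_{ij}\ge q_i$, then $y_{ij}=1-zq_i\le1-z$. Otherwise $R\le q_i\le(R-1)s_{ij}$, and
\[
y_{ij}\le1-(\rho+1-R)s_{ij}\le1-\frac{(\rho+1-R)R}{R-1}\le1-z,
\]
where the last step is equivalent to $(R-1)^2\le\rho$.

\emph{The last execution.} Let $h$ be the long job executed last before the test of $j$. If there is none, we are done. If $h$ is overdue in step $j$, then so are all completed long jobs by Lemma~\ref{lem:order}, and we are done again. Otherwise, $h$ was executed in some step $j'\le j$ because \eqref{eq:budget} was violated.

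Between the tests of $j'$ and $j$, no job $i<j'$ changes from waiting to completed. Its term does not increase, because $s_{ij}\ge s_{ij'}$ and $\theta_{ij}\le\theta_{ij'}$. The jobs $j',\dots,j-1$ are short or waiting, so their terms are not positive. Since $m_{j'}\le m_j$, we may assume $j'=j$. We now drop the index $j$ from $s$, $A$, $y$, and $Y$.

Let $W$ be the set of ripe jobs that are waiting during the test of $j$, and let $\mu=q_h/s_h-1>0$. The budget was violated just before $h$ was executed, and $m_j\ge t_h$. Hence
\[
\sum_{i\in W}t_is_i-\sum_{i\text{ ripe}}t_iA_i+t_h(s_h-\eta)>0.
\]
Adding $\mu$ times this quantity to our sum gives
\begin{equation}\label{eq:lagrange}
\sum_{i<j}t_i(y_i-Y_i)\le\sum_{i\text{ ripe}}t_ie_i+t_h\,\mu(s_h-\eta),\qquad
e_i:=y_i-Y_i+\mu\big(s_i\mathbf 1_{i\in W}-A_i\big).
\end{equation}
Every ripe job has $e_i\le0$:
\begin{itemize}
\item If $i\in W$, then $0\le\mu\le q_i/s_i-1$ by Lemma~\ref{lem:order}. The expression $e_i$ is affine in $\mu$. It is not positive at $\mu=0$, and by \eqref{eq:key} it is not positive at $\mu=q_i/s_i-1$.
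\item If $i$ is completed and $s_i\le q_i$, then $y_i=1-zs_i+(q_i-s_i)$, and $\mu\ge q_i/s_i-1$ by Lemma~\ref{lem:order}. Again, \eqref{eq:key} applies.
\item If $i$ is completed and $s_i>q_i$, then $i$ is overdue, and $e_i\le y_i-Y_i\le0$.
\end{itemize}

\emph{The rounding error.} By \eqref{eq:lagrange}, it remains to show that $e_h+\mu(s_h-\eta)\le z/2$. If $q_h=R$, this follows from $e_h\le0$ and Lemma~\ref{lem:const}(b), because
\[
\Big(\frac R{s_h}-1\Big)(s_h-\eta)\le(\sqrt R-\sqrt\eta)^2.
\]
If $q_h>R$, then $\theta_{hj}=1$. Write $q_h=gR$ and $s_h=g\sigma$ with $\sigma\in[1,R]$, so that $\mu=R/\sigma-1$. Then
\[
e_h+\mu(s_h-\eta)=1-zg\sigma-B+\mu\big(2g\sigma-1-zR(g-1)-\eta\big).
\]
For fixed $\sigma$, this is affine in $g$ with slope
\[
(2+z)R-(2+z)\sigma-\frac{zR^2}{\sigma}\le R\Big(2+z-2\sqrt{z(2+z)}\Big)<0,
\]
since $z>2/3$. It is therefore at most its value at $g=1$, which we have just bounded by $z/2$.
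\end{proof}

\subsection{The Cost of a Prefix}\label{sub:prefix}
For $k=1,\dots,n$, define
\begin{align*}
F_k&=\sum_{j\le k}t_j^2\Delta_{jj}+\sum_{i<j\le k}t_it_j\Big(\lambda_jX_i(\theta_i^k)+(1-\lambda_j)Y_i(\theta_i^k)\Big),\\
G_k&=\sum_{j\le k}t_jm_j\Big(\eta\lambda_j+\frac z2(1-\lambda_j)\Big).
\end{align*}
The targets are affine in $\theta$. Hence \eqref{eq:theta} gives $v_jX_{ij}=\sum_{k\ge j}(v_k-v_{k+1})X_i(\theta_i^k)$, and likewise for $Y_{ij}$. Inserting Lemmas~\ref{lem:pairs}--\ref{lem:short} into \eqref{eq:excess} and exchanging the sums, we obtain
\begin{equation}\label{eq:layers}
ALG-\rho\cdot OPT\le\sum_{k=1}^n(v_k-v_{k+1})(F_k+G_k).
\end{equation}
The coefficients are non-negative, and $F_k$ and $G_k$ do not depend on the weights.

Fix $k$ for the next two lemmas. All sums in them range over jobs in $\{1,\dots,k\}$. Write $\theta_i=\theta_i^k$ and
\[
L=\Lambda_k,\qquad S=T_k-L,\qquad b=L-\tau T_k,\qquad
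L_i=\sum_{j>i}\lambda_jt_j,\qquad S_i=\sum_{j>i}(1-\lambda_j)t_j.
\]
The intervals $I_i=[L_i,L_i+\lambda_it_i]$ tile $[0,L]$, with later jobs lying further to the left. We have $b\le L$, and a long job satisfies $\theta_it_i=|I_i\cap[0,b^+]|$. In Case I, we also put
\[
L^*=\frac{(M+N)\,T_k}{\kappa+2M+N},\qquad S^*=\frac{(\kappa+M)\,T_k}{\kappa+2M+N},\qquad d=S-S^*=L^*-L.
\]
By the definition of $\tau$, we then have $\tau T_k=L^*-DS^*$, that is, $b=DS^*-d$.

\begin{lemma}\label{lem:prefix}
There is a number $Q\le0$, with $Q\le-d^2/3$ in Case I, such that
\[
F_k\le Q-\frac12\sum_{i\text{ long}}(\kappa+\theta_i^2)\,t_i^2-\frac12\sum_{i\text{ short}}\big((\kappa+1)\lambda_i+z(1-\lambda_i)\big)t_i^2.
\]
In particular, $F_k\le0$.
\end{lemma}
\begin{proof}
We have $F_k=\sum_if_i$, where $f_i=t_i\big(t_i\Delta_{ii}+X_i(\theta_i)L_i+Y_i(\theta_i)S_i\big)$. Let
\[
\psi(x)=MS-\kappa x+(x-DS)\,\mathbf 1_{x<b}.
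\]
If $i$ is long, then $\Delta_{ii}=1-zq_i\le-\kappa$. Using $Y_i\ge0$ and $S_i\le S$, we get
\[
f_i\le-\kappa t_i^2+t_i\big((\theta_i-\kappa)L_i+(M-\theta_iD)S\big)=\int_{I_i}\psi(x)\,dx-\frac12(\kappa+\theta_i^2)\,t_i^2.
\]
If $i$ is short, then $\Delta_{ii}=-zq_i$ and $q_i=(1-\lambda_i)+\lambda_iR$. Using $M\ge1$, we get
\begin{align*}
f_i&=\lambda_it_i\big((M-1)S_i-(\kappa+1)(L_i+t_i)\big)-z(1-\lambda_i)t_i\,(S_i+L_i+t_i)\\
&\le\int_{I_i}\big((M-1)S-(\kappa+1)x\big)\,dx-z(1-\lambda_i)t_i\Big(S_i+\frac{(1-\lambda_i)t_i}2\Big)\\
&\qquad-\frac12\big((\kappa+1)\lambda_i+z(1-\lambda_i)\big)t_i^2.
\end{align*}
The middle terms sum to $-zS^2/2$ over all short jobs. The integrand exceeds $\psi(x)$ by at most $((D-1)S-2x)^+$, whose integral over $x\ge0$ is $((D-1)^+)^2S^2/4$. Summing over all jobs gives the claimed inequality with
\[
Q=\int_0^L\psi(x)\,dx-\frac\gamma2S^2=MLS-\frac\kappa2L^2-\frac\gamma2S^2+\frac{(b^+)^2}2-Db^+S.
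\]
In Case II, $b=L$, and Lemma~\ref{lem:const}(e) yields $Q=-\frac{\kappa-1}2L^2+BLS-\frac\gamma2S^2\le0$.

In Case I, replacing $b^+$ by $b$ does not decrease the expression for $Q$. Therefore
\[
Q\le H(L,S)+\frac12(b-DS)^2,\qquad H(L,S):=MLS-\frac\kappa2L^2-\frac N2S^2.
\]
By Lemma~\ref{lem:const}(c), $H$ is nowhere positive. On the line $L+S=T_k$, it is stationary at $(L^*,S^*)$, so
\[
H(L,S)=H(L^*,S^*)-\frac12(\kappa+2M+N)\,d^2\le-\frac12(\kappa+2M+N)\,d^2.
\]
Finally, $b-DS=-(1+D)d$, and $\kappa+2M+N-(1+D)^2=\kappa+2B+\gamma-1\ge0.698$ by Lemma~\ref{lem:const}(a). Thus $Q\le-d^2/3$.
\end{proof}

The negative terms in Lemma~\ref{lem:prefix} pay for the rounding errors. This is the only step that uses agreeability.

\begin{lemma}\label{lem:round}
If $t_1\le\dots\le t_n$, then $F_k+G_k\le0$.
\end{lemma}
\begin{proof}
Let $\chi=\eta-\kappa/2=0.32\,\kappa$, so that $0.19\le\chi\le0.34$. Since $m_i\le t_i$, Lemma~\ref{lem:prefix} gives
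\begin{equation}\label{eq:round}
F_k+G_k\le Q+\sum_i o_i-\eta\sum_{i\text{ long}}t_i(t_i-m_i),\qquad
o_i:=\begin{cases}(\chi-\theta_i^2/2)\,t_i^2&\text{if $i$ is long},\\ (\chi-1/2)\,\lambda_it_i^2&\text{if $i$ is short}.\end{cases}
\end{equation}
If all long jobs have $\theta_i=1$, then no term is positive. Otherwise we are in Case I. Let $h$ be the last long job with $\theta_h<1$. We claim that
\[
o_i\le t_h\Big(\chi|I_i|-\frac12\big|I_i\cap[0,b^+]\big|\Big)\qquad\text{for all }i\ne h.
\]
For $i<h$, the interval $I_i$ lies to the right of $b^+$, and $o_i\le\chi t_i|I_i|\le\chi t_h|I_i|$. For $i>h$, we have $o_i=(\chi-1/2)t_i|I_i|\le(\chi-1/2)t_h|I_i|$. This proves the claim. For $i=h$, the same bound holds after adding $t_h^2/8$, because $\theta_h^2\ge\theta_h-1/4$. Hence
\[
\sum_io_i\le t_h\Big(\chi L-\frac b2\Big)+\frac{t_h^2}8.
\]
Lemma~\ref{lem:const}(d) states that $\chi L^*\le DS^*/2$. It follows that
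\[
\chi L-\frac b2=\chi L^*-\frac{DS^*}2+\Big(\frac12-\chi\Big)d\le0.31\,|d|.
\]
For a long job $i$, the number $m_i$ is the testing time of the preceding long job, or $0$. By telescoping,
\[
\sum_{i\text{ long}}t_i(t_i-m_i)\ge\frac12\sum_{i\text{ long}}(t_i^2-m_i^2)\ge\frac{t_h^2}2.
\]
As $\eta\ge1/2$, inequality \eqref{eq:round} now yields
\[
F_k+G_k\le-\frac{d^2}3+0.31\,t_h|d|-\frac{t_h^2}8\le0,
\]
where the last step uses $0.31^2<4\cdot\frac13\cdot\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:raw}, we may assume Case I or II. For agreeable instances, the claim follows from \eqref{eq:layers} and Lemma~\ref{lem:round}. For all other instances, \eqref{eq:layers} and $F_k\le0$ give
\[
ALG-\rho\cdot OPT\le\sum_k(v_k-v_{k+1})G_k=\sum_jw_jm_j\Big(\eta\lambda_j+\frac z2(1-\lambda_j)\Big)\le(\max_jt_j)\sum_jw_j,
\]
since $\eta<1$ and $z/2<1$.
\end{proof}

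\section{Weighted versus Unweighted Instances}\label{sec:gap}
We now consider uniform instances and compare $\CR_w$ with $\CR_1$. We need two facts about unit weights. The optimal asymptotic ratios for that case are known from \cite{Roz26}, and we do not claim these facts as new. Appendix~\ref{app:unweighted} proves them in the form used here, where the upper bound has no lower-order term.

\begin{lemma}[cf.\ \cite{Roz26}]\label{lem:unweighted}
(a) If $1\le u\le\rho$, then $\CR_1(u)\ge u$. (b) If $2\le u\le\varphi+2$, then $\CR_1(u)\le1+1/\sqrt{u-1}$.
\end{lemma}

\subsection{No Gap in the Worst Case}
\begin{corollary}\label{cor:nogap}
On uniform instances, $\max_{u>0}\CR_w(u)=\max_{u>0}\CR_1(u)=\rho$. Moreover, $\CR_w(u)=\CR_1(u)=\max\{1,u\}$ for $u\le\rho$.
\end{corollary}
\begin{proof}
Uniform instances are proportional and agreeable, so Theorem~\ref{thm:main} gives $\CR_1(u)\le\CR_w(u)\le\rho$ for all $u$. The remaining statements follow from \eqref{eq:raw} and Lemma~\ref{lem:unweighted}(a).
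\end{proof}

The instances behind Lemma~\ref{lem:unweighted}(a) have $OPT=\Omega(n^2)$ and $(\max_jt_j)\sum_jw_j=n$. Thus, for proportional instances, the factor $\rho$ is optimal in both parts of Theorem~\ref{thm:main}.

\subsection{A Lower Bound with Two Weights}
In the following range of $u$, an optimal unweighted algorithm postpones all long jobs. We add a few slightly heavier jobs. If the algorithm tests them early, they turn out to be long, and it must either let them wait through all remaining tests or let them delay the short jobs. If it tests them late, they turn out to be short and should have been first.

\begin{theorem}\label{thm:gap}
Let $3.15\le u\le\varphi+2$ and $\zeta=1/\sqrt{u-1}$. Then $u(1-\zeta)>1$. For every $\varepsilon\in[0,u(1-\zeta)-1]$, every deterministic algorithm has competitive ratio at least
\[
1+\zeta+\frac{\varepsilon\zeta^3}{2(u+\varepsilon\zeta)}
\]
on uniform instances with upper bound $u$ and weights in $\{1,1+\varepsilon\}$. Consequently, $\CR_w(u)>\CR_1(u)=1+\zeta$.
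\end{theorem}
\begin{proof}
On the given range, $0.61\le\zeta\le0.69$, and $u(1-\zeta)$ increases from $1.001\ldots$ to $1.381\ldots$. Put $\omega=1+\varepsilon\le1.39$. Take $n$ jobs, of which $\lfloor\zeta n/u\rfloor$ are \emph{heavy} with weight $\omega$. The others have weight $1$.

Number the jobs in the order in which the algorithm starts them. The first $\ell=\lfloor\zeta n\rfloor$ are \emph{early}, and the others are \emph{late}. The adversary sets $p_j=u$ if $j$ is early and tested, and $p_j=0$ otherwise. Since the algorithm is deterministic, this defines a fixed instance.

Let $c(i,j)$ now refer to this algorithm's schedule. For $i<j$, call $w_jc(i,j)+w_ic(j,i)$ the \emph{delay} of the pair, and let $E_{ij}$ be the delay minus $(1+\zeta)\min\{w_jp_i^*,w_ip_j^*\}$. Then
\[
ALG-(1+\zeta)\,OPT\ge\sum_{i<j}E_{ij}-O(n).
\]
We compare $E_{ij}$ with
\[
E^0_{ij}=\begin{cases}
w_i+w_j-\zeta u\min\{w_i,w_j\}&\text{if both jobs are early},\\
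w_j-\zeta w_i&\text{if $i$ is early and $j$ is late},\\
-\zeta\min\{w_i,w_j\}&\text{if both jobs are late}.
\end{cases}
\]
All these values are below $1$, because $\zeta u\ge2$. We show that $\sum_{i<j}E_{ij}\ge\sum_{i<j}E^0_{ij}$ by distinguishing four groups of pairs.
\begin{enumerate}
\item Both jobs are late. The delay is at least $\min\{w_i,w_j\}$, so $E_{ij}\ge E^0_{ij}$.
\item One of the jobs is early and untested. If this holds for $i$, then $E_{ij}\ge(u-1-\zeta)w_j>1$. Otherwise $i$ is tested and $j$ is not. The delay is then at least $1+u$, and $E_{ij}\ge1+u-(1+\zeta)\omega>1$.
\end{enumerate}
In all remaining pairs, $i$ is early and tested, and $j$ is either early and tested or late.
\begin{enumerate}
\setcounter{enumi}{2}
\item Job $i$ is executed after job $\ell$ has started. For early $j$, the delay is at least $w_i+w_j+u\min\{w_i,w_j\}$. For late $j$, it is at least $w_j+\min\{uw_j,w_i\}=w_j+w_i$, and the optimal delay is $w_i$. In both cases, $E_{ij}\ge E^0_{ij}$.
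\item Job $i$ is executed before job $\ell$ starts. For early $j$, the delay is at least $w_j+u\min\{w_i,w_j\}$, so $E_{ij}\ge E^0_{ij}-\omega$. For late $j$, it equals $(1+u)w_j$, so $E_{ij}\ge E^0_{ij}+u-\omega$. For each such $i$, the differences $E_{ij}-E^0_{ij}$ therefore sum to at least
\[
-\omega\ell+(u-\omega)(n-\ell)\ge n\big(u(1-\zeta)-\omega\big)\ge0.
\]
\end{enumerate}

Let $xn$ heavy jobs be early and $yn$ be late, so that $\zeta/u-1/n\le x+y\le\zeta/u$. Up to $O(1/n)$, the quantity $n^{-2}\sum_{i<j}E^0_{ij}$ equals
\[
\Big[\zeta(\zeta+\varepsilon x)-\frac{\zeta u}2(\zeta^2+\varepsilon x^2)\Big]
+\Big[\zeta(1-\zeta+\varepsilon y)-\zeta(1-\zeta)(\zeta+\varepsilon x)\Big]
-\frac\zeta2\Big[(1-\zeta)^2+\varepsilon y^2\Big].
\]
The terms without $\varepsilon$ add up to $\frac\zeta2(1-(u-1)\zeta^2)=0$. Since $ux\le\zeta$ and $y\le1$, the others add up to
\[
\varepsilon\zeta\Big(\zeta x-\frac{ux^2}2+y-\frac{y^2}2\Big)\ge\frac{\varepsilon\zeta^2}2(x+y)\ge\frac{\varepsilon\zeta^3}{2u}-O(1/n).
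\]

Finally, an offline schedule can test and complete all late jobs and then execute the early jobs untested, with the heavy jobs first in each group. Up to $O(1/n)$, this shows
\[
\frac{OPT}{n^2}\le\frac{(1-\zeta)^2+\varepsilon y^2}2+(1-\zeta)(\zeta+\varepsilon x)+\frac{u(\zeta^2+\varepsilon x^2)}2\le1+\frac{\varepsilon\zeta}u.
\]
Since also $OPT\ge n^2/2$, the lower bound follows as $n\to\infty$. For $\varepsilon=0$, it matches Lemma~\ref{lem:unweighted}(b), and for $\varepsilon>0$ it is strictly larger.
\end{proof}

For $u=\varphi+2$, we have $1+\zeta=\varphi$ and may take $\varepsilon=\varphi^{-2}$. This gives $\CR_w(\varphi+2)>1.6297$.

\section{Conclusion}
For deterministic algorithms on uniform instances, the question of \cite{BS26} has a two-sided answer. Weights strictly increase the optimal competitive ratio for every upper bound in $[3.15,\varphi+2]$. They do not increase its maximum over all upper bounds, which equals $\rho\approx1.8668$ and is achieved by \textsc{Budgeted Deferral}. The same algorithm is optimal for all agreeable proportional instances.

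The main case that we leave open is that of unequal ratios $u_j/t_j$, some of which are below $2.35$. Our analysis does not cover it, and Theorem~\ref{thm:gap} does not separate the two unrestricted problems. It also remains to determine $\CR_w(u)$ for each $u>\rho$, and to decide whether the additive term in Theorem~\ref{thm:main} can always be removed.

\appendix
\section{Bounds for Unit Weights}\label{app:unweighted}
In this appendix, the \emph{excess} of a pair with respect to a ratio $\alpha$ is $c(i,j)+c(j,i)-\alpha\min\{p_i^*,p_j^*\}$.

\begin{proof}[Proof of Lemma~\ref{lem:unweighted}(a)]
Every untested job receives $p_j=0$. The adversary answers all tests with $p_j=u$ until the number $L$ of tested jobs and the number $S$ of unstarted jobs satisfy $L\ge\varphi S$. This condition is checked whenever the first task of a job ends, and we call the first such moment the \emph{switch}. The remaining $S$ jobs receive $p_j=0$. At the switch, $0\le L-\varphi S\le1+\varphi$.

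Consider excesses with respect to the ratio $u$. A pair that contains a job executed untested before the switch has non-negative excess. A pair among the last $S$ jobs has excess at least $1-u\ge-z$.

Now take one of the $L$ tested jobs, and suppose that $a$ of the others are tested after it. If it is executed before the switch, its pairs with these $a$ jobs have excess at least $1+u-u^2\ge-1/\varphi$, and its pairs with the last $S$ jobs have excess $1$. Otherwise, the two bounds become $1-1/\varphi$ and $2-u\ge1-z$. In both cases, the total is at least $S-a/\varphi-(zS-a)^+$. Summing over $a=0,\dots,L-1$ and using $z^2+z=\varphi$, we obtain
\[
ALG-u\cdot OPT\ge LS-\frac{L^2}{2\varphi}-\frac{z^2+z}2S^2-O(n)=-\frac{(L-\varphi S)^2}{2\varphi}-O(n)=-O(n).
\]
Since $OPT\ge n^2/2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unweighted}(b)]
Let $\zeta=1/\sqrt{u-1}$. We use the threshold rule from \cite{Roz26}: test all jobs, execute a job at once if $p_j\le1$, and execute the others at the end, shortest first. With respect to the ratio $1+\zeta$, the excess of a pair is at most
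\[
K_{ij}=1+\min\{p_i,p_j\}+\min\{1,\max\{p_i,p_j\}\}-(1+\zeta)\big(1+\min\{p_i,p_j,u-1\}\big).
\]
The term $1+p_j-(1+\zeta)p_j^*$ of a single job is at most $K_{jj}$. It is also at most $0$, because $\zeta\ge1/u$. Hence $ALG-(1+\zeta)OPT\le\frac12\sum_{i,j}K_{ij}$.

Let $P(x)$ be the fraction of jobs with $p_j>x$. Then
\[
\frac1{n^2}\sum_{i,j}K_{ij}=-\zeta+\int_0^1\big(2P-(1+\zeta)P^2\big)\,dx-\zeta\int_1^{u-1}P^2\,dx+\int_{u-1}^uP^2\,dx.
\]
Put $g=\max\{P(u-1),1/(1+\zeta)\}$. Since $P$ is non-increasing, the first integral is at most $2g-(1+\zeta)g^2$, and the last two terms add up to at most $(1-\zeta(u-2))P(u-1)^2$. The coefficient $1-\zeta(u-2)$ is non-negative for $u\le\varphi+2$, so we may replace $P(u-1)$ by $g$. The whole expression is thus at most
\[
-\zeta+2g-\zeta(u-1)g^2=-\frac{(g-\zeta)^2}\zeta\le0.\qedhere
\]
\end{proof}

\end{document}
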